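\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Fake solutions of randomly projected polynomial systems\\
and multiparameter eigenvalue problems: a sharp bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
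Singular eigenvalue problems and overdetermined polynomial systems are often solved by a random projection onto a square problem, whose additional fake solutions are then discarded. We show that the fake solutions solve the associated global least squares problem, up to a factor that depends only on the number of unknowns. Let $F:\CC^k\to\CC^m$ be a polynomial map whose Jacobian has rank $k$ at some point, let $\tau=\inf\|F\|>0$, and let $G$ be a complex Gaussian $k\times m$ matrix. For every $\rho>1$, with probability at least $(1-\rho^{-2})^k$ the system $GF(x)=0$ has a complex solution with $\|F(x)\|<\rho\tau$. Affine maps attain this bound, so the linear case is the worst one. The result follows from a sharp inequality for analytic sets. For matrix polynomials in $k$ parameters, the same inequality gives the optimal failure probability of the residual test in the one-sided projection method. It also gives a method, based on random combinations of minors, that finds a near-minimizer of the last generically nonzero singular value with a probability independent of the size, degree, and conditioning of the problem. All statements concern exact solutions of the square problems.
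\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the overdetermined system
\begin{equation}\label{eq:F}
F(x)=0,\qquad F:\CC^k\to\CC^m,\quad m>k,
\end{equation}
where $F$ is polynomial or, more generally, holomorphic. Singular eigenvalue problems are of this type: the eigenvalues of a matrix polynomial $P(\lambda)$ of normal rank $r$, in one or several parameters, are the common zeros of its $r\times r$ minors. An arbitrarily small change of the data usually destroys all solutions of \eqref{eq:F}. What remains meaningful is the number
\[
\tau=\inf_x\|F(x)\|
\]
and the points at which it is nearly attained. Finding them is a nonconvex global optimization problem.

For exact data, a standard remedy is to draw a random $k\times m$ matrix $G$ and solve the square system $GF(x)=0$. In numerical algebraic geometry this is called randomization \cite{SW}. Hochstenbach, Mehl, and Plestenjak developed methods of this kind for singular pencils \cite{HMP1,HMP2} and singular matrix polynomials \cite{HMP}. The solutions of the square problem are the \emph{true} solutions of \eqref{eq:F} together with \emph{fake} ones, and a residual test removes the latter. For inexact data every solution is typically fake. One may then ask whether the method still finds anything.

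In this paper we give a sharp answer. If $F$ is a polynomial map whose Jacobian has rank $k$ somewhere, $\tau>0$, and $G$ is complex Gaussian, then
\begin{equation}\label{eq:law}
\Pr\big(\,GF(x)=0\ \text{has a solution with}\ \|F(x)\|<\rho\tau\,\big)\ \ge\ (1-\rho^{-2})^k
\end{equation}
for all $\rho>1$, with equality for affine $F$. The expected residual of the best fake solution is therefore at most $2\sqrt k\,\tau$. The degree, the number of equations, multiplicities, and condition numbers play no role, and $\tau$ need not be small. The underlying Theorem~\ref{thm:main} holds for holomorphic maps on analytic sets and applies separately to each relatively compact component of a sublevel set of $\|F\|$.

We draw two consequences for $m\times n$ matrix polynomials in $k$ parameters. First, for the projection of the rows onto $n+k-1$ dimensions, the residual test obeys a law of the form \eqref{eq:law} with exponent $n+k-1$, and this is optimal. For $k=1$ and full column normal rank, this is the test of \cite[Alg.~2]{HMP}. Second, if we solve $k$ Gaussian combinations of the $r\times r$ minors instead, then the singular value $\sigma_r(P(\lambda))$ obeys the law with exponent $k$, for every matrix size and every normal rank $r$.

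Earlier analyses of such methods are local. Kressner and Plestenjak \cite{KP} compare the condition numbers of simple eigenvalues of projected pencils with the weak condition numbers of \cite{LN}. Shao \cite{Shao} projects a tall holomorphic matrix function of one parameter and recovers a simple eigenpair, once the error is below a threshold that depends on condition numbers. Perturbation theory for rectangular multiparameter problems is developed in \cite{VDD}. Sketching results based on covering numbers, such as \cite{ZK}, are global, but they use more rows than unknowns and leave a nonconvex problem to be minimized.

The closest result comes from complex analysis. Alexander \cite{Al} considered the subspaces of codimension $k$ that meet a $k$-dimensional analytic subset of the unit ball. He proved that their measure, counted without multiplicity, is bounded below in terms of the distance of the subset from the origin. So the existence of a positive bound in \eqref{eq:law} goes back to him. To the best of our knowledge, the optimal bound for every dimension and codimension is new, as are the numerical consequences. (We were not able to consult the full text of \cite{Al}.) The optimal bound matters here: imposing the equations one at a time, with the sharp bound for $k=1$ in each step, leads to the factor $2^k$ instead of $2\sqrt k$. Our main tool is a weighted form of an inequality of Ahlfors and Beurling \cite{AB}. The use of Cauchy transforms to bound the size of images of analytic sets is also due to Alexander \cite{Al2}.

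The results need complex unknowns and complex random matrices. They concern exact solutions of the square systems. We count these solutions, but we do not analyze the cost or the rounding errors of a particular solver.

Section~\ref{sec:prelim} collects the facts that we use, and Section~\ref{sec:main} contains the main theorem and its versions for matrix polynomials. These are turned into algorithms in Section~\ref{sec:methods} and compared with the critical point equations in Section~\ref{sec:compare}. Applications follow in Section~\ref{sec:appl}, and conclusions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $k\ge1$ and $\|\cdot\|$ is the Euclidean norm. A matrix is \emph{Gaussian} if its entries are independent standard complex normal variables. The solutions of $GF(x)=0$ depend only on the kernel of $G$, so a uniformly distributed matrix with orthonormal rows may be used instead. The events that assert the existence of a solution are projections of $\sigma$-compact sets and hence measurable.

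An \emph{analytic set} is a subset of an open set in $\CC^N$ that is locally the common zero set of finitely many holomorphic functions. Open subsets of $\CC^k$ and of affine varieties are examples. A function on an analytic set is holomorphic if it is locally the restriction of a holomorphic function. The following facts are standard; see, e.g., \cite{Ch}.

\begin{theorem}\label{thm:analytic}
\begin{enumerate}
\item[\rm 1)] On an analytic set of pure dimension $k$, the common zeros of $k-1$ holomorphic functions form an analytic set without isolated points.
\item[\rm 2)] {\rm (Maximum principle)} Let $Y$ be an analytic set without isolated points, let $K\subset Y$ be nonempty and compact, and let $w$ be holomorphic near $K$. Then $|w|$ attains its maximum over $K$ on the boundary of $K$ relative to $Y$.
\end{enumerate}
\end{theorem}

To count solutions we use the theorems of Bertini and B\'ezout; see, e.g., \cite{SW}. We write $\PP^k$ for complex projective space.

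\begin{theorem}\label{thm:count}
Let $F$ be a vector of polynomials on an affine variety of dimension $j$, or a vector of forms of a common multidegree on a product of projective spaces of dimension $j$. Let $G$ be Gaussian with $k$ rows. Almost surely, the set of fake solutions $\{GF=0,\ F\ne0\}$ is empty if $j<k$ and finite if $j=k$.

Moreover, the solution set of $k$ equations of degree at most $d$ in $\CC^k$ or $\PP^k$ has at most $d^k$ irreducible components. A system of $n+k-1$ equations of bidegree $(d,1)$ on $\PP^k\times\PP^{n-1}$ has at most $d^k\binom{n+k-1}{k}$ isolated solutions.
\end{theorem}

The next inequality is due to Ahlfors and Beurling \cite{AB}. We include the short proof, since we need it for densities as well as for sets. Area measure is denoted by $dA$.

\begin{lemma}\label{lem:AB}
If $\chi:\CC\to[0,1]$ is measurable with bounded support, then for all $a\in\CC$
\[
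\Big|\int\frac{\chi(y)}{a+y}\,dA(y)\Big|^2\le\pi\int\chi\,dA .
\]
\end{lemma}
\begin{proof}
After a translation and a rotation, $a=0$ and the integral is real and nonnegative. For $s>0$, polar coordinates give
\[
\int\chi\,\re\frac1y\,dA\le s\int\chi\,dA+\int\max\Big(\re\frac1y-s,\,0\Big)\,dA
=s\int\chi\,dA+\frac{\pi}{4s}.
\]
Now minimize over $s$.
\end{proof}

We write matrix polynomials in $k$ parameters in homogeneous form, so that infinite eigenvalues need no separate treatment.

\begin{definition}
A \emph{$k$-parameter matrix polynomial} of degree $d\ge1$ is an $m\times n$ matrix $P(\lambda)$ whose entries are forms of degree $d$ in $\lambda=(\lambda_0,\dots,\lambda_k)$. Its \emph{normal rank} is $\nrank(P)=\max_\lambda\rank P(\lambda)$. Its \emph{eigenvalues} are the points of $\PP^k$ at which the rank is smaller.
\end{definition}

Whenever we evaluate a norm or a singular value at a point of a projective space, we represent the point by a unit vector.

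For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $C_r(A)$ be the vector of all its $r\times r$ minors, with $C_0(A)=1$. Then $\|C_r(A)\|^2=e_r$ is the $r$th elementary symmetric function of the $\sigma_j^2$. For $1\le r\le\min(m,n)$ we put
\[
\varphi_r(A)=\frac{\|C_r(A)\|}{\|C_{r-1}(A)\|},\qquad
D_r(A)=\Big(\sum_{j\ge r}\sigma_j^2\Big)^{1/2},
\]
where $\varphi_r(A)=0$ if $\rank A<r$. The number $D_r(A)$ is the Frobenius distance from $A$ to the matrices of rank less than $r$. As is known from volume sampling \cite{DRVW},
\begin{equation}\label{eq:phi}
D_r(A)/\sqrt r\ \le\ \varphi_r(A)\ \le\ D_r(A).
\end{equation}
Indeed, $e_r\le e_{r-1}D_r^2$ because the largest of $r$ distinct indices is at least $r$, and
\[
r\,e_r=\sum_{|S|=r-1}\ \prod_{i\in S}\sigma_i^2\ \sum_{j\notin S}\sigma_j^2\ \ge\ e_{r-1}D_r^2 .
\]
It follows from \eqref{eq:phi} that $\varphi_r$ is continuous.

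\section{Main results}\label{sec:main}
The proof of the main theorem has two ingredients. A rotation of the equations reduces $k$ Gaussian equations to a single equation whose coefficients are no longer Gaussian. This equation is then treated by the maximum principle, for which we need the following weighted form of Lemma~\ref{lem:AB}.

\begin{lemma}\label{lem:weighted}
Let $y$ be a complex random variable whose density is a bounded nonincreasing function of $|y|$. Then, for every event $\mathcal A$ and every $a\in\CC$,
\[
\Big|\,\EE\Big[\mathbf 1_{\mathcal A}\,\frac{a}{a+y}\Big]\Big|^2\le\Pr(\mathcal A)\,\Pr\big(|y|\le|a|\big).
\]
\end{lemma}
\begin{proof}
Let $\chi(y)=\Pr(\mathcal A\mid y)\in[0,1]$. For $R>0$ define
\[
m_R=\int_{|y|<R}\chi\,dA,\qquad
J_R(a)=\int_{|y|<R}\frac{a\,\chi(y)}{a+y}\,dA(y).
\]
Lemma~\ref{lem:AB} gives $|J_R(a)|^2\le\pi|a|^2m_R$ for all $a$. The function $J_R$ is holomorphic for $|a|>R$, including at $\infty$. By the maximum principle, $|J_R(a)|^2\le\pi R_1^2\,m_R$ whenever $|a|\ge R_1>R$. Letting $R_1\downarrow R$ and combining the two estimates, we get
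\[
|J_R(a)|^2\le m_R\cdot\pi\min(|a|,R)^2\qquad\text{for all }a\in\CC .
\]

As the density of $y$ is nonincreasing, it equals $\int\mathbf 1_{\{|y|<R\}}\,d\nu(R)$ almost everywhere, for a positive measure $\nu$ on $(0,\infty)$. Since the density is bounded, $1/(a+y)$ is integrable, and by Fubini's theorem the expectation in the lemma is $\int J_R(a)\,d\nu(R)$. By the Cauchy--Schwarz inequality, its squared modulus is at most
\[
\int m_R\,d\nu(R)\cdot\int\pi\min(|a|,R)^2\,d\nu(R)=\Pr(\mathcal A)\,\Pr\big(|y|\le|a|\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be an analytic set of pure dimension $k$, let $F:M\to\CC^m$ be holomorphic, and let $\delta>0$ be such that $\{x\in M:\|F(x)\|\le t\}$ is compact for every $t<\delta$. Let $x_0\in M$ satisfy $\tau:=\|F(x_0)\|<\delta$. If $G$ is a Gaussian $k\times m$ matrix, then
\[
\Pr\big(\,GF(x)=0\ \text{for some}\ x\in M\ \text{with}\ \|F(x)\|<\delta\,\big)\ \ge\ \Big(1-\frac{\tau^2}{\delta^2}\Big)^k .
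\]
\end{theorem}
\begin{proof}
If $\tau=0$, then $x_0$ is always a solution. Otherwise we scale $F$ and use the unitary invariance of $G$ to arrange that $\tau=1$ and
\[
F(x)=\begin{bmatrix}a(x)\\ z(x)\end{bmatrix},\qquad a(x_0)=1,\quad z(x_0)=0\in\CC^{m-1}.
\]
Fix $\rho$ with $1<\rho<\delta$, and put $\psi(t)=1-(1-t)^k$. We show that, with probability at least $1-\psi(\rho^{-2})$, there is a solution with $\|F\|\le\rho$. The theorem follows by letting $\rho\uparrow\delta$.

1) \emph{Reduction to one equation.} Let $g\in\CC^k$ be the first column of $G$. Choose a unitary matrix $Q$, depending measurably on $g$ alone, that maps $g$ to $\|g\|$ times the first unit vector. Then
\[
QG=\begin{bmatrix}\|g\|&v^T\\ 0&G_1\end{bmatrix},
\]
where $g$, $v$, and $G_1$ are independent and Gaussian, and $G_1$ has $k-1$ rows. With $u=v/\|g\|$, the system $GF(x)=0$ becomes
\[
G_1z(x)=0,\qquad a(x)+u^Tz(x)=0 .
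\]
We condition on $G_1$, which does not change the distribution of $u$. The set $Y=\{x\in M:G_1z(x)=0\}$ contains $x_0$, and by Theorem~\ref{thm:analytic} it has no isolated points. The set
\[
K=\{x\in Y:\|F(x)\|\le\rho\}
\]
is compact, and $\|F\|=\rho$ on its boundary $\partial K$ relative to $Y$. Let $\mathcal N$ be the open set of all $u$ for which $a+u^Tz$ has no zero on $K$. We have to prove that $\Pr(u\in\mathcal N)\le\psi(\rho^{-2})$. It suffices to prove this bound for $p=\Pr(u\in\mathcal N_0)$, where $\mathcal N_0$ is an arbitrary compact subset of $\mathcal N$.

2) \emph{An averaged reciprocal.} Define
\[
c(x)=\EE\Big[\frac{\mathbf 1_{\{u\in\mathcal N_0\}}}{a(x)+u^Tz(x)}\Big].
\]
By compactness, $a+u^Tz$ is bounded away from zero for $u\in\mathcal N_0$ and $(a,z)$ in a neighborhood of $F(K)$ in $\CC^m$. Hence $c$ is holomorphic near $K$, and $c(x_0)=p$.

Let $x\in\partial K$, and write $a=a(x)$ and $z=z(x)$, so that $|a|^2+\|z\|^2=\rho^2$. Suppose first that $z\ne0$. The random variable $y=u^Tz$ is invariant under rotations. Moreover, $|v^Tz|^2/\|z\|^2$ is a standard exponential variable and $\|g\|^2$ is an independent sum of $k$ such variables. Therefore
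\[
\Pr(|y|>s)=\EE\exp\big(-s^2\|g\|^2/\|z\|^2\big)=\big(1+s^2/\|z\|^2\big)^{-k}.
\]
So the density of $y$ is proportional to $(1+|y|^2/\|z\|^2)^{-k-1}$, and
\[
\Pr(|y|\le|a|)=1-\big(\|z\|^2/\rho^2\big)^k=\psi(|a|^2/\rho^2).
\]
Lemma~\ref{lem:weighted}, applied to the event $\{u\in\mathcal N_0\}$, yields
\begin{equation}\label{eq:boundary}
|a\,c|^2\le p\,\psi\big(|a|^2/\rho^2\big)\qquad\text{on }\partial K .
\end{equation}
If $z=0$, then $ac=p$ and $|a|=\rho$, so \eqref{eq:boundary} holds in this case as well.

3) \emph{The maximum principle.} For $0<t<1$, the function
\[
\frac{t\,\psi'(t)}{\psi(t)}=k\Big/\sum_{j=0}^{k-1}(1-t)^{-j}
\]
is nonincreasing with values in $(0,1]$. Thus $\log\psi$ is a concave function of $\log t$. Let $\beta\in(0,1]$ be its slope at $t=\rho^{-2}$. The tangent line at this point gives
\begin{equation}\label{eq:tangent}
\psi\big(|a|^2/\rho^2\big)\le\psi(\rho^{-2})\,|a|^{2\beta}\qquad\text{for }|a|\le\rho .
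\end{equation}
Take positive integers $i,j$ with $\gamma=i/j>1-\beta$. By \eqref{eq:boundary}, \eqref{eq:tangent}, and $|a|\le\rho$,
\[
|a|^{2\gamma}|c|^2\le p\,\psi(\rho^{-2})\,\rho^{2(\gamma-1+\beta)}\qquad\text{on }\partial K .
\]
(At points with $a=0$ the left side vanishes.) Theorem~\ref{thm:analytic}, applied to the holomorphic function $a^ic^j$, extends this inequality to all of $K$. At $x_0$ it reads
\[
p^2\le p\,\psi(\rho^{-2})\,\rho^{2(\gamma-1+\beta)}.
\]
Letting $\gamma\downarrow1-\beta$ gives $p\le\psi(\rho^{-2})$.
\end{proof}

For a holomorphic map on an open subset of $\CC^k$, we may take as $M$ any relatively compact connected component of $\{\|F\|<\delta\}$. The solution then lies in that component.

\begin{remark}\label{rem:sharp}
The bound is attained for all $k$, $\tau$, and $\delta$. Let $F(x)=(\tau,x_1,\dots,x_k)^T$ with $\tau>0$. The kernel of $G$ is spanned by a uniformly distributed unit vector $w\in\CC^{k+1}$, and the unique solution satisfies $\tau^2/\|F\|^2=|w_1|^2$. This variable has the $\mathrm{Beta}(1,k)$ distribution, i.e., $\Pr(|w_1|^2>t)=(1-t)^k$. By unitary invariance, the same holds for every injective affine map without zeros.

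No other distribution of matrices $G$ of rank $k$, chosen independently of $F$, has a better worst case. Indeed, replace this $F$ by $UF$, where $U$ is a uniformly distributed unitary matrix. For each fixed $G$ the success probability over $U$ equals the bound. Hence for some $U$ the success probability over $G$ does not exceed it.
\end{remark}

For polynomial maps the compactness assumption can be dropped.

\begin{proposition}\label{prop:poly}
Let $F:\CC^k\to\CC^m$ be a polynomial map of degree $d$ whose Jacobian has rank $k$ at some point, and assume that $\tau=\inf\|F\|>0$. Let $G$ be a Gaussian $k\times m$ matrix. Then $GF(x)=0$ almost surely has at most $d^k$ solutions, and the smallest value $\widehat\tau$ of $\|F\|$ among them satisfies
\[
\Pr(\widehat\tau<\rho\tau)\ge(1-\rho^{-2})^k\ge1-k/\rho^2\quad\text{for all }\rho>1,
\qquad
\EE\,\widehat\tau\le2\sqrt k\,\tau .
\]
\end{proposition}
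\begin{proof}
The count follows from Theorem~\ref{thm:count}. By Chevalley's theorem, the Euclidean closure $X$ of $F(\CC^k)$ is an irreducible variety of dimension $k$, and $X\setminus F(\CC^k)$ lies in a subvariety $X'\subset X$ of smaller dimension. We have $\dist(0,X)=\tau$. Theorem~\ref{thm:main} applies, for every $\delta>\tau$, to the inclusion of $X$ in $\CC^m$. So with probability at least $(1-\rho^{-2})^k$ the kernel of $G$ contains a point of $X$ of norm less than $\rho\tau$. Since $0\notin X'$, Theorem~\ref{thm:count} shows that the kernel almost surely misses $X'$. The point is then of the form $F(x)$.

Thus $\widehat\tau/\tau$ is stochastically dominated by $B^{-1/2}$, where $B\sim\mathrm{Beta}(1,k)$, and
\[
\EE\,B^{-1/2}=k\int_0^1t^{-1/2}(1-t)^{k-1}\,dt=4^k\Big/\binom{2k}{k}\le2\sqrt k.\qedhere
\]
\end{proof}

Singular values are not norms of holomorphic maps, but they are touched from above by such norms. The following definition isolates this property. Let $\mathcal P$ be a product of projective spaces, and let $F$ be a vector of forms on $\mathcal P$ with a common multidegree that is positive in each factor.

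\begin{definition}\label{def:adm}
A continuous function $f:\mathcal P\to[0,\infty)$ is \emph{admissible for $F$} if it has the same zeros as $F$, and for each $x_0$ with $f(x_0)>0$ there is a scalar form $h$, of the same multidegree as $F$, such that
\[
f(x)\,|h(x)|\le\|F(x)\|\quad\text{for all }x,\quad\text{with equality at }x_0 .
\]
\end{definition}

\begin{proposition}\label{prop:adm}
Let $f$ be admissible for $F$, let $\Omega$ be a connected component of $\{f<\delta\}$, and let $\tau=\min_\Omega f$. If $G$ is Gaussian with $\dim\mathcal P$ rows, then $GF(x)=0$ has a solution in $\Omega$ with probability at least $(1-\tau^2/\delta^2)^{\dim\mathcal P}$.
\end{proposition}
\begin{proof}
The set $\overline\Omega$ is compact and $f=\delta$ on $\partial\Omega$, so the minimum is attained at some $x_0\in\Omega$. If $\tau=0$, then $F(x_0)=0$ and we are done. Otherwise $F$ has no zeros on $\overline\Omega$. Take $h$ for $x_0$ from Definition~\ref{def:adm}; note that $h(x_0)\ne0$. The set $M=\{x\in\Omega:h(x)\ne0\}$ is open in the affine variety $\{h\ne0\}$. The map $F/h$ is holomorphic on $M$ and has norm $\tau$ at $x_0$. For $t<\delta$ we claim that
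\[
\{x\in M:\|F(x)/h(x)\|\le t\}=\{x\in\overline\Omega:\|F(x)\|\le t\,|h(x)|\}.
\]
Indeed, a point of the right side has $h(x)\ne0$ because $F(x)\ne0$. Then $f(x)\le t<\delta$, so $x\in M$. The right side is compact, and Theorem~\ref{thm:main} applies to $F/h$.
\end{proof}

We now turn to matrix polynomials. The first result concerns the projection of the rows, which produces a rectangular multiparameter eigenvalue problem of the standard size $(n+k-1)\times n$ studied in \cite{HKP,PV}.

\begin{theorem}\label{thm:proj}
Let $P$ be an $m\times n$ $k$-parameter matrix polynomial of degree $d$, where $m\ge n+k-1$. Let $\Omega\subset\PP^k$ be a connected component of $\{\sigma_n(P(\lambda))<\delta\}$, and let $\tau$ be the minimum of $\sigma_n(P(\lambda))$ on $\Omega$. If $G$ is a Gaussian $(n+k-1)\times m$ matrix, then with probability at least
\[
(1-\tau^2/\delta^2)^{n+k-1}
\]
there are $\lambda\in\Omega$ and a unit vector $x$ such that $GP(\lambda)x=0$ and $\|P(\lambda)x\|<\delta$. For given $n,k,d,\tau,\delta$, no larger bound holds for all $P$.
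\end{theorem}
\begin{proof}
On $\mathcal P=\PP^k\times\PP^{n-1}$ take $F(\lambda,x)=P(\lambda)x$, and let $f$ be the value of $\|F\|$ at unit representatives. This function is admissible: at $(\mu,\xi)$ we take $h=(\mu^*\lambda)^d\,\xi^*x$. Let $\mu\in\Omega$ attain $\tau$, and let $\xi$ be a corresponding right singular vector. Since $\sigma_n(P(\lambda))\le f(\lambda,x)$, the component of $\{f<\delta\}$ that contains $(\mu,\xi)$ lies over $\Omega$. Proposition~\ref{prop:adm} gives the bound.

For optimality let $\tau>0$ and consider the $(n+k)\times n$ polynomial
\begin{equation}\label{eq:extremal}
P(\lambda)=\diag\big((\tau\lambda_0^d,\,L\lambda_1^d,\dots,L\lambda_k^d)^T,\ L\lambda_0^d\,I_{n-1}\big)
\end{equation}
with the component $\Omega$ that contains $(1,0,\dots,0)$. As $L\to\infty$, all pairs $(\lambda,x)$ with $\lambda\in\Omega$ and $f<\delta$ tend to the pair of first coordinate vectors. So for these pairs $f=(1+o(1))\|F\|$ in the chart $\lambda_0=x_1=1$. In this chart, $F$ takes values in the affine hyperplane with first coordinate $\tau$. By Remark~\ref{rem:sharp}, the success probability tends to the stated bound.
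\end{proof}

The second result allows left and right nullspaces at the same time, and its exponent does not depend on the size of the matrices.

\begin{theorem}\label{thm:minors}
Let $P$ be an $m\times n$ $k$-parameter matrix polynomial of degree $d$, and let $q_1,\dots,q_k$ be linear combinations of its $r\times r$ minors with independent Gaussian coefficients, where $1\le r\le\min(m,n)$. Let $f$ be one of the following functions on $\PP^k$:
\begin{enumerate}
\item[\rm (a)] $f(\lambda)=\sigma_r(P(\lambda))$, provided that $r=\nrank(P)$;
\item[\rm (b)] $f(\lambda)=\varphi_r(P(\lambda))$, with no assumption on the normal rank.
\end{enumerate}
If $\Omega$ is a connected component of $\{f<\delta\}$ and $\tau=\min_\Omega f$, then $q_1,\dots,q_k$ have a common zero in $\Omega$ with probability at least $(1-\tau^2/\delta^2)^k$.
\end{theorem}
\begin{proof}
Let $F(\lambda)=C_r(P(\lambda))$, a vector of forms of degree $dr$. Then $(q_1,\dots,q_k)^T=GF$ with Gaussian $G$. Both functions $f$ are continuous and vanish exactly where $F$ does. By Proposition~\ref{prop:adm}, it remains to find the form $h$ at a unit vector $\mu$ with $f(\mu)>0$.

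(a) Since $\rank P(\lambda)\le r$, we have $\|F(\lambda)\|=\sigma_1\cdots\sigma_r$, where $\sigma_j=\sigma_j(P(\lambda))$. Let the columns of $U$ and $V$ be the leading $r-1$ left and right singular vectors of $P(\mu)$, and put
\[
h(\lambda)=(\mu^*\lambda)^d\,\det\big(U^*P(\lambda)V\big).
\]
This form has degree $dr$. For unit $\lambda$ it satisfies $|h(\lambda)|\le\sigma_1\cdots\sigma_{r-1}$, with equality at $\mu$.

(b) With $H(\lambda)=C_{r-1}(P(\lambda))$, put
\[
h(\lambda)=(\mu^*\lambda)^d\,H(\mu)^*H(\lambda)/\|H(\mu)\| .
\]
For unit $\lambda$ we have $|h(\lambda)|\le\|H(\lambda)\|$, with equality at $\mu$.
\end{proof}

Example \eqref{eq:extremal} with $n=r=1$ shows that this bound is also optimal.

\begin{remark}
Theorem~\ref{thm:minors} has a deterministic consequence. If $\tau_1,\tau_2,\dots$ are the minima of $f$ on the components of $\{f<\delta\}$, then
\[
\sum_i\big(1-\tau_i^2/\delta^2\big)^k\le(dr)^k .
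\]
Indeed, by Theorem~\ref{thm:count}, almost surely each irreducible component of $\{q_1=\dots=q_k=0\}$ is a point or lies in $\{f=0\}$. It therefore meets at most one component of $\{f<\delta\}$, and there are at most $(dr)^k$ irreducible components. The inequality follows by taking expectations.
\end{remark}

\section{Two methods}\label{sec:methods}
Theorems~\ref{thm:proj} and \ref{thm:minors} lead to two methods for matrix polynomials. We state them for a polynomial without eigenvalues, which is the typical situation for inexact rectangular data. The square problems then almost surely have finitely many solutions.

\medskip\noindent\hrule\smallskip
\noindent{\bf Algorithm 1: Smallest residual by projection.}\smallskip\hrule\smallskip
\noindent{\bf Input:} An $m\times n$ $k$-parameter matrix polynomial $P$ of normal rank $n$ without eigenvalues.\\
{\bf Output:} A pair $(\lambda,x)$ with small residual.\\
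\begin{tabular}{ll}
{\footnotesize 1:}&Draw a Gaussian $(n+k-1)\times m$ matrix $G$.\\
{\footnotesize 2:}&Compute the normalized eigenpairs of $GP$, at most $d^k\binom{n+k-1}{k}$ in number.\\
{\footnotesize 3:}&Return the eigenpair with the smallest value of $\|P(\lambda)x\|$.
\end{tabular}
\smallskip\hrule\medskip

For $k=1$, step 2 is a regular polynomial eigenvalue problem. Methods for $k>1$ can be found in \cite{HKP,PV}.

\medskip\noindent\hrule\smallskip
\noindent{\bf Algorithm 2: Smallest singular value by random minors.}\smallskip\hrule\smallskip
\noindent{\bf Input:} A $k$-parameter matrix polynomial $P$ of normal rank $r\ge1$ without eigenvalues.\\
{\bf Output:} A point $\lambda$ at which $\sigma_r(P(\lambda))$ is small.\\
\begin{tabular}{ll}
{\footnotesize 1:}&Draw independent Gaussian combinations $q_1,\dots,q_k$ of the $r\times r$ minors of $P$.\\
{\footnotesize 2:}&Compute their common zeros in $\PP^k$, at most $(dr)^k$ in number.\\
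{\footnotesize 3:}&Return the zero with the smallest value of $\sigma_r(P(\lambda))$.
\end{tabular}
\smallskip\hrule\medskip

The minors in step 1 do not have to be formed. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cov}
\EE\big[q_i(\lambda)\,\overline{q_i(\mu)}\big]=\tr\,{\textstyle\bigwedge^r}\big(P(\lambda)P(\mu)^*\big),
\end{equation}
which up to sign is a coefficient of the characteristic polynomial of $P(\lambda)P(\mu)^*$. A form of degree $dr$ is determined by its values at $\binom{dr+k}{k}$ suitable points. So we may draw these values from the Gaussian distribution with covariance \eqref{eq:cov} and interpolate.

Let $\tau>0$ be the global minimum of the quantity in step 3. Put $\ell=n+k-1$ for Algorithm~1 and $\ell=k$ for Algorithm~2. Applying the two theorems to a component that contains a global minimizer, we obtain the following guarantees.
\begin{enumerate}
\item[1)] The returned value is never below $\tau$, and its expectation is at most $2\sqrt\ell\,\tau$.
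\item[2)] With probability at least $1/2$, the returned value is below $\sqrt{2\ell}\,\tau$.
\item[3)] For $0<\eps\le1$ and $0<\eta<1$, the best of $\lceil(4/(3\eps))^\ell\log(1/\eta)\rceil$ independent runs is below $(1+\eps)\tau$ with probability at least $1-\eta$.
\end{enumerate}
The last statement uses $1-(1+\eps)^{-2}\ge3\eps/4$. For a fixed number of parameters and fixed $\eps$ and $\eta$, Algorithm~2 thus needs a bounded number of runs, whatever the size and the conditioning of $P$.

\section{Comparison to the critical point equations}\label{sec:compare}
The usual algebraic route to a global minimum is to compute all critical points. For distance problems, its complexity is measured by the Euclidean distance degree \cite{DHOST}. For a map $F$ as in Proposition~\ref{prop:poly} there are now two options.
\begin{enumerate}
\item[1)] Solve $\nabla\|F\|^2=0$ for the real and imaginary parts of $x$. These are $2k$ equations of degree $2d-1$, with B\'ezout number $(2d-1)^{2k}$.
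\item[2)] Solve $GF(x)=0$. These are $k$ equations of degree $d$, with B\'ezout number $d^k$.
\end{enumerate}
The first option gives the exact minimum, if it is attained. With probability at least $1/2$, the second gives it up to the factor $\sqrt{2k}$ in one run, and up to the factor $2$ in $\lceil(4/3)^k\rceil$ runs. For quadratic equations, these three choices lead to at most $9^k$, $2^k$, and about $(8/3)^k$ isolated solutions, respectively. These are upper bounds, and structure can reduce each of them.

The system in 2) is the one that we would solve anyway to decide whether $F(x)=0$ is solvable. The same computation thus determines the distance from solvability up to a factor $O(\sqrt k)$. The error is relative, so the guarantee does not deteriorate when $\tau$ is tiny.

\section{Applications and examples}\label{sec:appl}

\subsection{Singular polynomial eigenvalue problems with inexact data}
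Let $P_0$ be a $k$-parameter matrix polynomial of normal rank $r$ with an eigenvalue $\mu$. Suppose that we only know $P=P_0+E$, where $E$ has the same degree and $\|E(\lambda)\|_F\le\eps$ for all unit $\lambda$, with $\eps>0$.

Suppose first that $r=n$ and $m\ge n+k-1$, and let $\delta>\eps$ be the threshold of the residual test. Since $\sigma_n(P(\mu))\le\eps$, Theorem~\ref{thm:proj} applies. Except with probability
\[
1-(1-\eps^2/\delta^2)^{n+k-1}\le(n+k-1)\,\eps^2/\delta^2,
\]
the projected problem has an eigenpair that passes the test $\|P(\lambda)x\|<\delta$, with $\lambda$ in the component of $\{\sigma_n(P_0)<\delta+\eps\}$ that contains $\mu$. For $k=1$ this is, up to the scaling of the threshold, the test in \cite[Alg.~2]{HMP}.

For general $r$, the perturbation may increase the normal rank, and we use Theorem~\ref{thm:minors}(b). By \eqref{eq:phi} we have $\varphi_r(P(\mu))\le\eps$. Hence, for $\rho>1$, with probability at least $(1-\rho^{-2})^k$ the forms $q_1,\dots,q_k$ have a common zero $\lambda$ that satisfies $D_r(P(\lambda))<\rho\sqrt r\,\eps$ and lies in the component of
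\[
\big\{\sigma_r(P_0)<(1+\rho\sqrt r\,)\,\eps\big\}
\]
that contains $\mu$. Neither statement requires $\mu$ to be simple, semisimple, or isolated, or $\eps$ to be small. They guarantee one point in the component and do not count multiplicities.

\subsection{The distance to an algebraic variety}
Let $X\subset\CC^m$ be a variety of pure dimension $k$ and let $b\in\CC^m$. The homotopy membership test \cite{SW} intersects $X$ with a random affine space of codimension $k$ through $b$, and checks whether $b$ is one of the intersection points.

Suppose that $b\notin X$ and that the direction of the affine space is uniformly distributed. Almost surely there are at most $\deg X$ intersection points. Theorem~\ref{thm:main}, with $M=X$ and $F(x)=x-b$, shows that the nearest of them, $\widehat x$, satisfies
\[
\Pr\big(\|\widehat x-b\|<\rho\,\dist(b,X)\big)\ge(1-\rho^{-2})^k,
\qquad
\EE\,\|\widehat x-b\|\le2\sqrt k\,\dist(b,X).
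\]
A negative membership test therefore also estimates the distance to $X$, independently of the degree, the codimension, the curvature, and the singularities of $X$.

\subsection{Approximate common divisors}
Given binary forms $p_1,\dots,p_s$ of degree $n$, we look for the nearest forms, in the Euclidean norm of the coefficients, that have a common divisor of degree $k\le n$. Karmarkar and Lakshman \cite{KL} reduce this problem to the minimization of a rational function of $2k$ real variables.

Let $c\in\CC^{k+1}\setminus\{0\}$ be the coefficient vector of the divisor, let $j=n-k+1$, and let $T(c)$ be the $(n+1)\times j$ matrix of multiplication by it. This matrix has full column rank. By the formula for a distance as a quotient of Gram determinants, the smallest perturbation for this divisor has norm $f(c)=\|F(c)\|/\|H(c)\|$, where
\[
F(c)=\Big(C_{j+1}\big([\,T(c)\ \ p_i\,]\big)\Big)_{i=1}^s,\qquad H(c)=C_j(T(c)).
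\]
Both vectors consist of forms of degree $j$. The function $f$ is admissible for $F$: at $c_0$ take $h=H(c_0)^*H/\|H(c_0)\|$.

Assume that there is no exact common divisor of degree $k$. Then $k$ Gaussian combinations of the entries of $F$ almost surely have at most $(n-k+1)^k$ common zeros. By Proposition~\ref{prop:adm}, with probability at least $(1-\rho^{-2})^k$ one of them is a divisor that is optimal up to the factor $\rho$. This probability does not depend on $n$ or $s$.

\subsection{Real projections}
The random matrix has to be complex.

\begin{example}
Let $k=1$, $\tau>0$, and $F(x)=\big(\tau+x,\ i(\tau-x)\big)^T/\sqrt2$, so that $\|F(x)\|^2=\tau^2+|x|^2$. A nonzero real row annihilates $F(x)$ only if $|x|=\tau$. With a real $G$ the residual is therefore always $\sqrt2\,\tau$, and \eqref{eq:law} fails for $1<\rho\le\sqrt2$.
\end{example}

Likewise, $\tau$ is an infimum over complex points, and the solution found is in general complex even if the data are real. The results do not cover minimization over real points.

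\section{Conclusions}\label{sec:concl}
We have shown that a random projection of an inconsistent holomorphic system onto a square one loses no more, in distribution, than it does for a linear system with the same number of unknowns. This holds under the compactness assumption of Theorem~\ref{thm:main}, and for all polynomial maps whose Jacobian has full column rank at some point and whose norm is bounded away from zero. The fake solutions, which are discarded when the data are exact, thus contain a near-optimal least squares solution with the probability \eqref{eq:law}.

For matrix polynomials in any number of parameters, this gives the optimal failure probability of the residual test for one-sided projections. For Gaussian combinations of minors it gives a bound that is independent of the matrix size. We do not know whether, for $k\ge2$, the bound of Theorem~\ref{thm:minors}(a) remains valid when $q_1,\dots,q_k$ are replaced by the determinants of $k$ independent two-sided projections of $P$.

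\end{document}
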